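\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\K{\mathcal{K}}
\def\eps{\epsilon}
\def\md{\mathrm{md}}
\def\smin{\sigma_{\min}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Critical Eigenvalue Spacing for Robust Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust tensor decomposition of Goyal, Vempala and Xiao relies on a generalized Weyl inequality: if the entries of a complex diagonal matrix are at least $3$ apart, then a perturbation of norm $1$ moves each eigenvalue by at most $1$, in every dimension. We ask how small the spacing can be if any dimension-free bound is to survive. We prove that there is a sharp threshold $g_*$ and that $1.244<g_*<1.347$. Above $g_*$, eigenvalues move a bounded distance and Jordan blocks have bounded size. Below $g_*$, a perturbation of norm $1$ can merge a constant fraction of the $n$ eigenvalues into one Jordan block and move them by $\Omega(\sqrt n)$. Thus the spectrum can collapse under a perturbation smaller than every eigenvalue gap. Our example comes from a map of the regular tetrahedron onto the sphere, and its perturbation is complex symmetric, like the errors in Fourier PCA.
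\end{abstract}

\section{Introduction}

A spectral learning algorithm is usually analyzed in two steps. One shows that the eigenvalues of an ideal matrix are well spaced, and then that an error small compared with the spacing does little harm. For Hermitian matrices the second step starts from Weyl's inequality. The matrices in Fourier PCA are not Hermitian, because Fourier weights make their eigenvalues complex. Goyal, Vempala and Xiao therefore proved a generalized Weyl inequality \cite[Lemma 8.5]{GVX}. Suppose that $A=X\,\mathrm{diag}(\lambda_i)X^{-1}$, let $\kappa(X)=\norm{X}\norm{X^{-1}}$, and assume
\begin{equation}\label{eq:spacing}
\abs{\lambda_i-\lambda_j}\ \ge\ g\,\kappa(X)\norm{E}\qquad\text{for all } i\ne j,
\end{equation}
with $g=3$. Then the eigenvalues of $A+E$ can be paired with those of $A$ at distance at most $\kappa(X)\norm{E}$. In particular $A+E$ is diagonalizable, which their tensor decomposition algorithm needs. The dimension plays no role.

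The proof traps each eigenvalue in its own Bauer--Fike disc, and it works for all $g>2$. A small example shows what goes wrong below $2$. For $0<h<1$ and $s=\sqrt{1-h^2}$,
\[
\begin{pmatrix}0&h\\ h&0\end{pmatrix}+\begin{pmatrix}s&h\\ -h&s\end{pmatrix}=\begin{pmatrix}s&2h\\ 0&s\end{pmatrix}.
\]
The spacing is $2h$, the perturbation has norm $1$, and one eigenvalue moves by $s+h>1$. This failure is local, since only two neighbours collide. It does not tell us whether collisions can accumulate in high dimension. The discs do not tell us either: once $g\le\sqrt3$ they can cover an arbitrarily large region of the plane.

In this paper we show that collisions stay local well past that point, down to a critical spacing of about $1.3$. Immediately below the critical spacing they can involve a constant fraction of the spectrum. We review earlier work before stating the theorems.

\paragraph{Eigenvalue matching}
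The disc argument goes back to Bauer and Fike \cite{BF}. For normal matrices its form with spacing $2$ appears in \cite[Section VI.5]{Bhatia}. With no spacing assumption it gives the bound $(2n-1)\kappa(X)\norm{E}$ \cite[Section IV.3]{SS}. Sun's inequality \cite{Sun} replaces $2n-1$ by $n$; see Xu and Zhang \cite{XZ} for refinements. Kahan \cite{Kahan} showed that a factor of order $\log n$ can occur even for Hermitian $A$. For general complex spectra, we know of no earlier dimension-free bound under \eqref{eq:spacing} with $g<2$.

\paragraph{Normal matrices near nilpotents}
A normal $n\times n$ matrix of norm $1$ can lie within $O(n^{-1/2})$ of a nilpotent matrix; see Herrero \cite[Chapter 2]{Herrero}, and Mori \cite{Mori} for recent work on distances to nilpotents. So displacement of order $\sqrt n$ is known to be possible. Our question is how much spacing is needed to prevent it.

\paragraph{Flat bands}
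An elliptic operator on a compact manifold can have every complex number as an eigenvalue \cite{Seeley}. This happens at the magic angles of the chiral model of twisted bilayer graphene \cite{TKV}. Becker, Embree, Wittsten and Zworski \cite{BEWZ} showed that the spectrum of the operator in that model, $\bar\partial$ plus a $2\times2$ matrix potential on a torus, jumps there from a lattice to the whole plane. We borrow this mechanism, together with the standard description of a two-band model by a map from the torus to the sphere. Our task is to design a potential smaller than the lattice spacing and to pass to finite matrices with a vanishing loss in norm.

\subsection{Results}

Conjugating by $X$ and dividing by $\kappa(X)\norm{E}$ reduces \eqref{eq:spacing} to the case of a diagonal matrix $N$ and a perturbation of spectral norm at most $1$. Call $N$ \emph{$g$-spaced} if its diagonal entries are pairwise at distance at least $g$. The \emph{matching distance} and the \emph{$\eps$-pseudospectrum} are
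\[
\md(A,B)=\min_{\pi}\max_i\abs{\lambda_i(A)-\lambda_{\pi(i)}(B)},\qquad
\Sigma_\eps(B)=\{z\in\C:\smin(B-zI)\le\eps\},
\]
where $\pi$ ranges over permutations. Our first theorem says that three measures of instability all jump at the same spacing.

\begin{theorem}[Sharp threshold]\label{thm:main}
There are absolute constants $g_*>0$ and $c>0$ with the following properties.
\begin{enumerate}
\item For every $g>g_*$ there is $C=C(g)$ such that, for every $g$-spaced diagonal matrix $N$ of any size and every $E$ with $\norm{E}\le1$:
\begin{enumerate}
\item $\md(N,N+E)\le C$;
\item every eigenvalue of $N+E$ has algebraic multiplicity at most $C$;
\item for $0<\eps\le1/C$, every connected component of $\Sigma_\eps(N+E)$ has diameter at most $C\eps^{1/C}$.
\end{enumerate}
\item For every $g<g_*$ and every sufficiently large $n$, there are an $n\times n$ $g$-spaced diagonal matrix $N$ and a matrix $E$ with $\norm{E}\le1$ such that:
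\begin{enumerate}
\item $\md(N,N+E)\ge c\sqrt n$;
\item $N+E$ has a Jordan block of size at least $cn$;
\item for $\eps=e^{-cn}$, the set $\Sigma_\eps(N+E)$ contains a disc of radius $c\sqrt n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The constant $c$ does not depend on $g$, so the transition is discontinuous. There is no interval of spacings on which the worst displacement grows like $\log n$, or like a power of $n$ below $1/2$. We do not determine $g_*$ exactly, but we locate it within a factor of $1.09$.

\begin{theorem}[Location of the threshold]\label{thm:value}
Let $x_0=1.683\ldots$ be the root of $1/x-\cot x=1/\sqrt2$ in $(0,\pi)$. Then
\[
1.244<\frac{2\pi}{3x_0}\ \le\ g_*\ \le\ \Big(\frac{\pi}{\sqrt3}\Big)^{1/2}<1.347 .
\]
Moreover, for $g<2\pi/(3x_0)$ the matrix $E$ in Theorem~\ref{thm:main}(2) can be chosen with $E=E^T$.
\end{theorem}

Together the two theorems show how far the constant $3$ in the generalized Weyl inequality can be lowered.

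\begin{corollary}
Condition \eqref{eq:spacing} with $g=1.35$ implies $\md(A,A+E)\le C\kappa(X)\norm{E}$ for an absolute constant $C$. With $g=1.24$ it implies no bound of the form $o(\sqrt n)\,\kappa(X)\norm{E}$, even when $X=I$ and $E=E^T$.
\end{corollary}

The symmetry is relevant because the empirical matrices in \cite{GVX} are complex symmetric. Their subroutine \textbf{Diagonalize} receives noisy copies of $M_\mu=\sum_i\mu_iB_iB_i^T$ and $M_\lambda=\sum_i\lambda_iB_iB_i^T$, and computes eigenvectors of $M_\mu M_\lambda^{-1}$. Take the $B_i$ to be the standard basis, $M_\lambda=I$, and $M_\mu$ a nonsingular translate of our matrix $N$. The components are then perfectly conditioned. Yet symmetric noise of norm below $81\%$ of the smallest gap between the ratios $\mu_i/\lambda_i$ produces a Jordan block of linear size. This statement concerns worst-case errors in the spectral norm. It is not a sample complexity lower bound for ICA.

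\section{Preliminaries}

\paragraph{Matrices.}
We write $\norm{\cdot}$ for the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $B-z$ for $B-zI$. A Schur form of $B$ can list the eigenvalues in any prescribed order. If $\norm{B'-B}\le\eps$, then all eigenvalues of $B'$ lie in $\Sigma_\eps(B)$.

\paragraph{Diagonal operators.}
Throughout, $N=\mathrm{diag}(\lambda_j)$. When we call $N$ an \emph{operator}, its index set may be countably infinite, and it then acts on those $v\in\ell^2$ with $Nv\in\ell^2$. In all cases $\norm{(N-z)v}=\norm{(N-z)^*v}$.

Let $N$ be $g$-spaced, fix $z\in\C$, and let $d_j$ be the $j$th smallest of the numbers $\abs{\lambda_i-z}$. Put $\beta=2\pi/\sqrt3<4$. Oler's packing inequality (Theorem~\ref{thm:oler}) gives $j\le\beta(d_j/g)^2+\pi d_j/g+1\le(\sqrt\beta\,d_j/g+1)^2$. Hence
\begin{equation}\label{eq:packing}
d_j\ \ge\ \frac{g(\sqrt j-1)}{\sqrt\beta}\ \ge\ \frac{g(\sqrt j-1)}{2}.
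\end{equation}

\paragraph{Chains.}
A \emph{chain} of length $k$ for $N$ is a pair $(W,T)$, where $W$ has $k$ orthonormal columns in the domain of $N$ and $T\in\C^{k\times k}$ is strictly upper triangular. Its \emph{residual} is the norm of
\[
R=NW-WT .
\]
The chain is \emph{isotropic} if $W^TW=0$. Multiplying $N$ and $T$ by a positive number multiplies the spacing and the residual by that number.

Chains describe multiple eigenvalues. If $z$ is an eigenvalue of $N+E$ of multiplicity at least $k$, then the first $k$ vectors of a suitable Schur basis give a chain for $N-z$ with residual at most $\norm{E}$. Conversely, given a chain, the matrix $E=-RW^*$ satisfies $(N+E)W=WT$.

\paragraph{The critical spacing.}
Call $g>0$ \emph{collapsing} if, for every $k$, some finite $g$-spaced diagonal matrix has a chain of length $k$ with residual at most $1$. We define
\[
g_*=\sup\{g: g\text{ is collapsing}\}.
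\]
Here the size of the matrix may grow arbitrarily fast with $k$.

\section{Overview of the proofs}

Above $g_*$, multiplicities are bounded by definition. In Section~\ref{sec:above} we show that a long component of the pseudospectrum can be turned, by a small perturbation, into an eigenvalue of high multiplicity. So the components are short, and they can replace the Bauer--Fike discs in the usual deformation argument. The upper bound on $g_*$ comes from counting: an eigenvalue of multiplicity $2k$ requires $2k$ orthonormal vectors concentrated on nearby diagonal entries, and \eqref{eq:packing} limits the room available for them.

Below $g_*$ there are long chains, but possibly only in very large matrices. In Section~\ref{sec:below} we show that a chain of length $k$ is almost supported on $O(k)$ coordinates, and we discard the others.

Section~\ref{sec:example} contains the example. There $N$ is the operator $\partial_x+i\partial_y$ on a torus. We compress it to a line bundle of positive degree, where the Riemann--Roch theorem makes every complex number an eigenvalue. The cost of the compression is the sum of the two principal stretches of a map to the sphere. We keep this cost low by folding the torus onto a regular tetrahedron and choosing a map that makes the sum constant on most of the surface.

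\section{Above the critical spacing}\label{sec:above}

\subsection{Multiplicities}

\begin{lemma}\label{lem:schur}
Let $(W,T)$ be a chain for a diagonal operator $N$, with residual at most $1$. Then the columns of $W$ satisfy $\norm{Nw_i}^2\le i$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the span of $w_1,\dots,w_{i-1}$. Since $T$ is strictly upper triangular, $(I-P)Nw_l=(I-P)Re_l$ for $l\le i$, and this vector has norm at most $1$. By Lemma~\ref{lem:corner},
\[
\norm{PNw_i}^2=\sum_{l<i}\abs{\ip{w_i}{N^*w_l}}^2\le\norm{(I-P)N^*P}_F^2=\norm{(I-P)NP}_F^2\le i-1 .
\]
Adding $\norm{(I-P)Nw_i}^2\le1$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
Every collapsing $g$ satisfies $g^2\le\pi/\sqrt3$.
\end{lemma}

\begin{proof}
Given $k$, take a $g$-spaced $N$ and $\norm{E}\le1$ such that $0$ is an eigenvalue of $N+E$ of multiplicity at least $2k$. Choose a Schur form whose first $k$ and last $k$ diagonal entries are $0$. The first $k$ basis vectors give a chain for $N$. The last $k$, in reverse order, give a chain for $N^*$. Both chains have residual at most $1$.

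By Lemma~\ref{lem:schur} and $\norm{N^*w}=\norm{Nw}$, the sum of $\norm{Nw}^2$ over these $2k$ orthonormal vectors is at most $k(k+1)$. The sum is also at least the sum of the $2k$ smallest eigenvalues of $N^*N$. So \eqref{eq:packing} gives
\[
k(k+1)\ \ge\ \frac{g^2}{\beta}\sum_{j=1}^{2k}(\sqrt j-1)^2=\frac{g^2}{\beta}\big(2k^2-O(k^{3/2})\big).
\]
Letting $k\to\infty$ yields $g^2\le\beta/2=\pi/\sqrt3$.
\end{proof}

\subsection{Pseudospectra}

The constant in the next lemma depends on neither the size nor the norm of $N$.

\begin{lemma}\label{lem:pseudo}
For every $k\ge1$ there is $c_k>0$ with the following property. Let $N$ be a diagonal matrix, $B=N+E$ with $\norm{E}\le1$, $0<\delta\le1$, and $0<\eps\le c_k\delta^{k^2+1}$. If $\Sigma_\eps(B)$ has a component of diameter greater than $\delta$, then some matrix within distance $2\delta$ of $B$ has an eigenvalue of multiplicity at least $k$.
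\end{lemma}

\begin{proof}
By connectedness, the component contains points $z_0,\dots,z_k$ with $\abs{z_j-z_0}=j\delta/k$. They are pairwise at least $\delta/k$ apart.

Put $b=2+2\sqrt k$. Consider upper triangular matrices of size at most $k$ whose diagonal entries have modulus at least $\delta/k$ and whose other entries have modulus at most $b$. By back substitution, their inverses have norm at most $H=C_k\delta^{-k}$, where $C_k$ depends only on $k$. Let $M=3+2Hb$, and choose $c_k$ so that the hypothesis on $\eps$ implies $M^k\eps\le\delta$.

We construct matrices $B_0=B,B_1,\dots,B_k$ such that $z_1,\dots,z_j$ are eigenvalues of $B_j$ and
\begin{equation}\label{eq:induction}
\eps+\norm{B_j-B}\le M^j\eps .
\end{equation}
Suppose $B_j$ is given, with $j<k$. Note that $\norm{B_j-N}\le2$. In a Schur basis listing $z_1,\dots,z_j$ first, write
\[
B_j=\begin{pmatrix}U&Y\\0&S\end{pmatrix},\qquad U\in\C^{j\times j}.
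\]
For $i\le j$, let $P_i$ project onto the first $i$ basis vectors. Then $(I-P_i)B_jP_i=0$, so $\norm{(I-P_i)NP_i}_F\le2\sqrt k$. Lemma~\ref{lem:corner} now gives $\norm{P_iB_j(I-P_i)}\le b$. Thus $\norm{Y}\le b$, the entries of $U$ above the diagonal are bounded by $b$, and $\norm{(U-z_{j+1})^{-1}}\le H$.

By \eqref{eq:induction}, there is a unit vector $(x,y)$ whose image under $B_j-z_{j+1}$ has norm at most $M^j\eps$. Since $2H\le M$, the first block row gives
\[
\norm{x}\le HM^j\eps+Hb\norm{y}\le\tfrac12+Hb\norm{y}.
\]
As $\norm{x}+\norm{y}\ge1$, we get $\norm{y}\ge1/(2+2Hb)=1/(M-1)$. The second block row gives $\norm{(S-z_{j+1})y}\le M^j\eps$. So a change in $S$ of norm at most $(M-1)M^j\eps$ makes $z_{j+1}$ an eigenvalue of $S$. This defines $B_{j+1}$ and preserves \eqref{eq:induction}.

Finally, replace the diagonal entries $z_1,\dots,z_k$ in a Schur form of $B_k$ by $z_0$. This change has norm at most $\delta$, and $\norm{B_k-B}\le\delta$.
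\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(1)}

Choose $0<\delta_0\le1$ with $g/(1+2\delta_0)>g_*$. This number is not collapsing. By scaling and translation, there is $k=k(g)$ such that all eigenvalues of $N+E'$ have multiplicity less than $k$ whenever $N$ is $g$-spaced and $\norm{E'}\le1+2\delta_0$. This proves (b).

Put $\eps_0=c_k\delta_0^{k^2+1}$. By Lemma~\ref{lem:pseudo}, for every $\norm{E}\le1$ and $\eps\le\eps_0$, the components of $\Sigma_\eps(N+E)$ have diameter at most $(\eps/c_k)^{1/(k^2+1)}\le\delta_0$. This proves (c).

For (a), choose the eigenvalues of $N+tE$ as continuous functions of $t\in[0,1]$ \cite[Section VI.1]{Bhatia}. While $t$ runs through $[t_0,t_0+\eps_0]$, each of these paths stays in $\Sigma_{\eps_0}(N+t_0E)$, and hence in one component of that set. It therefore moves by at most $\delta_0\le1$. Adding over consecutive intervals gives $\md(N,N+E)\le\lceil1/\eps_0\rceil$. \qed

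\section{Below the critical spacing}\label{sec:below}

\subsection{Localization of chains}

To truncate a chain we need an auxiliary bound on $\norm{T}$. Its proof uses two classical devices: Carleman's determinant estimate for a resolvent, and a barrier of Keller--Osserman type \cite{Keller,Osserman}.

\begin{lemma}\label{lem:local}
Let $(W,T)$ be a chain of length $k$ for a diagonal operator $N$, with residual at most $1$. Then $\norm{T}\le29\sqrt k$.
\end{lemma}

\begin{proof}
\emph{Step 1: a differential inequality.}
We have $T-z=W^*(N-z)W-W^*R$. Hence, for all $z\in\C$ and $v\in\C^k$,
\begin{equation}\label{eq:hypo}
\norm{(T-z)^*v}\le\norm{(N-z)^*Wv}+\norm{v}=\norm{(N-z)Wv}+\norm{v}\le\norm{(T-z)v}+2\norm{v}.
\end{equation}
Fix a unit vector $x\in\C^k$. For $z\ne0$ put
\[
v(z)=(T-z)^{-1}x,\qquad s=\norm{v},\qquad f=\log(1+4s^2).
\]
The function $v$ is holomorphic and $(T-z)v'=v$. At a given point write $v'=\alpha v+y$ with $y\perp v$. The Laplacian of $f$ is
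\[
\Delta f=\frac{16\norm{v'}^2}{1+4s^2}-\frac{64\abs{\ip{v'}{v}}^2}{(1+4s^2)^2}
=16\,\frac{\abs{\alpha}^2s^2+(1+4s^2)\norm{y}^2}{(1+4s^2)^2}.
\]
Take the inner product of $v=\alpha x+(T-z)y$ with $v$ and apply \eqref{eq:hypo}. This gives $s^2\le\abs{\alpha}s+\norm{y}+2s\norm{y}$. By Cauchy--Schwarz, $s^4\le3\big(\abs{\alpha}^2s^2+(1+4s^2)\norm{y}^2\big)$. Therefore
\begin{equation}\label{eq:pde}
\Delta f\ \ge\ \tfrac13(1-e^{-f})^2 .
\end{equation}

\emph{Step 2: a bound on one circle.}
Lemma~\ref{lem:schur} gives $\norm{T}_F\le\norm{NW}_F+\norm{R}_F\le2k$. Let $\abs{z}=2\sqrt k$, and let $\sigma_1,\dots,\sigma_k$ be the singular values of $I-T/z$. Their product is $1$, so
\[
\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\norm{T}_F^2/\abs{z}^2\le k .
\]
Each term is nonnegative, so $\sigma_i^{-2}\le e^{k+1}$ for all $i$. Thus $4s^2\le e^{k+1}$ and $f\le3k$ on this circle.

\emph{Step 3: a barrier.}
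Let $h(r)=48/r^2$ for $r\ge\sqrt{48}$, and extend $h$ to a $C^2$ function on $\R$ by setting $h''=1/8$ to the left of $\sqrt{48}$. Then $h$ is positive and decreasing, and
\[
h''=\tfrac18\min(h,1)^2\le\tfrac13(1-e^{-h})^2,\qquad h(-7\sqrt k)\ge\tfrac{49}{16}k>3k .
\]
Put $f_0(z)=h(\abs{z}-9\sqrt k)$. Since $h'<0$, we have $\Delta f_0\le\frac13(1-e^{-f_0})^2$. Also $f\le f_0$ on $\abs{z}=2\sqrt k$, and both functions tend to $0$ at infinity. If $f-f_0$ were positive somewhere outside this circle, it would have a positive interior maximum. At that point \eqref{eq:pde} would give $\Delta(f-f_0)>0$, which is impossible.

So for $\abs{z}\ge18\sqrt k$ we have $f\le f_0\le192/\abs{z}^2\le1$, and then $4s^2=e^f-1\le2f$. Since $x$ was arbitrary,
\[
\norm{(T-z)^{-1}}\le10/\abs{z}\qquad\text{for }\abs{z}\ge18\sqrt k .
\]

\emph{Step 4: conclusion.}
The $j$th rows of $W$ and $R$ satisfy $W_j(\lambda_j-T)=R_j$. Hence $\abs{\lambda_j}\norm{W_j}\le10\norm{R_j}$ whenever $\abs{\lambda_j}\ge18\sqrt k$. These rows of $NW$ form a matrix of Frobenius norm at most $10\norm{R}_F\le10\sqrt k$. The remaining rows form a matrix of spectral norm at most $18\sqrt k$. Thus $\norm{T}\le\norm{NW}+1\le29\sqrt k$.
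\end{proof}

\subsection{Truncation}

\begin{lemma}\label{lem:truncate}
In the setting of Lemma~\ref{lem:local}, let $k\ge3$, and let $N'$ be obtained from $N$ by keeping only the coordinates with $\abs{\lambda_j}\le30\sqrt k$. Then $N'$ has a chain $(W',T)$ with residual at most $1+118/\sqrt k$. If $W$ is isotropic, then $W'$ can be chosen isotropic.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the retained coordinates, and put $W_0=(I-\Pi)W$. From $NW_0=W_0T+(I-\Pi)R$ we get $30\sqrt k\norm{W_0}\le29\sqrt k\norm{W_0}+1$. So $\norm{W_0}^2\le1/k$.

Let $Z=\Pi W$ in general. In the isotropic case $[W,\overline W]$ has orthonormal columns, and we take $Z=\Pi[W,\overline W]$ instead. In both cases $0\preceq I-Z^*Z\preceq(2/k)I$. Thus $Z'=Z(Z^*Z)^{-1/2}$ has orthonormal columns and $\norm{Z'-Z}\le2/k$. Let $W'$ consist of its first $k$ columns. Then
\[
\norm{N'W'-W'T}\le\norm{\Pi R}+\frac2k\big(\norm{N'}+\norm{T}\big)\le1+\frac{118}{\sqrt k}.
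\]
In the isotropic case, complex conjugation swaps the two halves of $Z$, and hence also the two halves of $Z'$. So $Z'=[W',\overline{W'}]$, and the orthonormality of its columns gives $W'^TW'=0$.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $g'>g\ge1$. Suppose that for every $k$ some $g'$-spaced diagonal operator has a chain of length $k$ with residual at most $1$. Then the conclusion of Theorem~\ref{thm:main}(2) holds for $g$, with an absolute constant $c$. If the chains are isotropic, then $E$ can be chosen symmetric.
\end{lemma}

\begin{proof}
Given a large $n$, let $k=\lfloor n/4000\rfloor$ and apply Lemma~\ref{lem:truncate}. By \eqref{eq:packing}, the truncated matrix has size at most $(60\sqrt k+1)^2\le n$. Change $T$ slightly so that all its superdiagonal entries are nonzero; it is then similar to a single Jordan block. For large $n$ the residual is still at most $g'/g$. Scale by $g/g'$, and pad to size $n$ with distant diagonal entries and zero rows. We obtain an $n\times n$ $g$-spaced matrix $N$ and a chain $(W,T)$ with $\norm{R}\le1$.

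We next choose $E$ with $EW=-R$ and $\norm{E}\le1$. In general take $E=-RW^*$. In the isotropic case, prescribe
\[
EW=-R,\qquad W^TE=-R^T .
\]
These equations fix one block column and one block row of $E$, each of norm at most $1$. They agree on the common block, because $W^TR=W^TNW$ is symmetric. Parrott's theorem (Theorem~\ref{thm:parrott}) gives a solution of norm at most $1$. Its transpose is also a solution, and the average of the two is a symmetric solution.

Now $(N+E)W=WT$, so $N+E$ has a Jordan block of size at least $k$ at $0$. The $k$ copies of $0$ must be matched to distinct entries of $N$. By \eqref{eq:packing}, $\md(N,N+E)\ge(\sqrt k-1)/2$.

For the pseudospectrum, use $W(T-z)=(N-z)W-R$. By the min-max principle and \eqref{eq:packing}, the $j$th smallest singular value of $T-z$ is at least $(\sqrt j-1)/2-1$. This is at least $\sqrt j/4$ for $j\ge36$. Since $4\sqrt e<7$, Stirling's formula gives, for large $k$,
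\[
\abs{z}^k=\abs{\det(T-z)}\ \ge\ \smin(T-z)^{35}\prod_{j=36}^k\frac{\sqrt j}{4}\ \ge\ \smin(T-z)^{35}\Big(\frac{\sqrt k}{7}\Big)^k .
\]
Hence $\smin(N+E-z)\le\smin(T-z)\le e^{-k/35}$ whenever $\abs{z}\le\sqrt k/20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(2)}

Section~\ref{sec:example} shows, without using Theorem~\ref{thm:main}, that $g_*>1$. A $1$-spaced matrix is $g$-spaced for all $g<1$, so we may assume $1\le g<g_*$. Choose a collapsing $g'>g$ and apply Lemma~\ref{lem:finite}. \qed

\section{The tetrahedral example}\label{sec:example}

\subsection{A map from the tetrahedron to the sphere}

For $0<r<\pi$ define
\[
t(r)=\frac1r-\cot r,\qquad \vartheta(r)=2\arctan t(r).
\]
The function $t$ is increasing, and $t(r)=r/3+O(r^3)$ near $0$. Differentiation gives $t'+2t/r=1+t^2$, that is,
\begin{equation}\label{eq:ode}
\vartheta'+\frac{2\sin\vartheta}{r}=2 .
\end{equation}
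We use four numerical values:
\[
t(1.2)=0.44\ldots,\quad t(1.45)=0.56\ldots,\quad t(1.683)=0.7068\ldots,\quad t(1.6835)=0.70718\ldots
\]
Since $t(x_0)=1/\sqrt2=0.70710\ldots$, they give $1.683<x_0<1.6835$ and $2\pi/(3x_0)>1.244$.

Let $\K\subset\R^3$ be the surface of the regular tetrahedron of edge length $\sqrt3\,x_0$ whose vertices are positive multiples of $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. The distance from a vertex to the centre of an adjacent face is $x_0$. Orient $\K$ and the unit sphere $S^2$ by their outward normals.

For a map $\Psi:\K\to S^2$ put
\[
D(\Psi)=\abs{\partial_1\Psi-\Psi\times\partial_2\Psi},
\]
where $\partial_1,\partial_2$ are derivatives along a positively oriented orthonormal frame. If the differential has matrix $(m_{ij})$ in positively oriented orthonormal frames of the two surfaces, then
\begin{equation}\label{eq:stretch}
D(\Psi)^2=(m_{11}+m_{22})^2+(m_{21}-m_{12})^2 .
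\end{equation}
This expression does not depend on the frames, and it is unchanged if both orientations are reversed.

\begin{lemma}\label{lem:map}
There is a Lipschitz map $\Psi:\K\to S^2$ of degree $1$ that commutes with all symmetries of $\K$ and satisfies $D(\Psi)\le2$ almost everywhere.
\end{lemma}

\begin{proof}
The six mirror planes cut $\K$ into $24$ right triangles, and radial projection carries these to $24$ spherical triangles. Fix one such pair. In polar coordinates about the vertex of $\K$, with the angle measured from the edge of $\K$, the flat triangle is
\[
0\le\phi\le\pi/6,\qquad r\cos\phi\le\sqrt3\,x_0/2 .
\]
In the corresponding geodesic polar coordinates $(\theta,\Phi)$, the spherical triangle is
\[
0\le\Phi\le\pi/3,\qquad 0\le\theta<\pi/2,\qquad \tan\theta\cos\Phi\le\sqrt2 .
\]
Define $\Theta(\phi)\in(0,\pi/2)$ by $\cot\Theta=\cos(2\phi)/\sqrt2$. On the flat triangle, let $\Psi$ be the map
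\[
\theta=\min\{\vartheta(r),\Theta(\phi)\},\qquad\Phi=2\phi .
\]
It is Lipschitz and takes values in the spherical triangle.

\emph{Step 1: sides go to sides.}
This is clear for the sides $\phi=0$ and $\phi=\pi/6$. On the third side we have $1.45<r\le x_0$ and $\cos2\phi=3x_0^2/(2r^2)-1$. The required inequality $\vartheta(r)\ge\Theta(\phi)$ is therefore equivalent to
\[
G(r):=r^2\big(1+\sqrt2\cot\vartheta(r)\big)\le\tfrac32x_0^2 .
\]
Equality holds at $r=x_0$, so it suffices to show that $G$ increases on $[1.45,x_0]$. By \eqref{eq:ode},
\[
\frac{\sin^2\vartheta}{2r}\,G'(r)=\sin^2\vartheta+\sqrt2\,\big(\sin\vartheta\,(1+\cos\vartheta)-r\big).
\]
On this interval $1/2\le t\le1/\sqrt2$, so $\sin\vartheta\ge4/5$. Also $\sin\vartheta\,(1+\cos\vartheta)=4t/(1+t^2)^2$ is unimodal in $t$ and exceeds $5/4$ at both $t=1/2$ and $t=1/\sqrt2$. The right side is thus at least $0.64+\sqrt2\,(1.25-1.69)>0$.

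Consequently $\Psi$ extends by reflections to a Lipschitz map on $\K$ that commutes with all symmetries. For each $p\in\K$, the points $\Psi(p)$ and $p/\abs{p}$ lie in the same spherical triangle, so they are never antipodal. Hence $\Psi$ is homotopic to radial projection and has degree $1$.

\emph{Step 2: the derivative bound.}
The two polar frames have the same orientation, so \eqref{eq:stretch} gives
\[
D(\Psi)^2=\Big(\theta_r+\frac{2\sin\theta}{r}\Big)^2+\Big(\frac{\theta_\phi}{r}\Big)^2 .
\]
Where $\vartheta(r)<\Theta(\phi)$, this equals $4$ by \eqref{eq:ode}. Where $\vartheta(r)>\Theta(\phi)$, we have $t(r)>\tan(\Theta(0)/2)=(2-\sqrt3)^{1/2}>1/2$, and so $r>1.2$. There $\theta_r=0$ and $0\le\theta_\phi=\sqrt2\sin2\phi\,\sin^2\Theta\le\sqrt{3/2}$. Hence $D(\Psi)^2\le(4+3/2)/1.44<4$. The remaining set is a curve.
\end{proof}

\subsection{Chains on the triangular lattice}

\begin{lemma}\label{lem:lattice}
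Let $N$ be the diagonal operator whose entries are the points of a triangular lattice of side $2\pi/(3x_0)$, each taken once. For every $k$ and every $\eta>0$, the operator $N$ has an isotropic chain of length $k$ with residual at most $1+2\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: unfolding the tetrahedron.}
Let $\Gamma\subset\C$ be a triangular lattice of side $2\sqrt3\,x_0$, and write $w=x+iy$. The quotient of the torus $\C/\Gamma$ by $w\mapsto-w$ is isometric to $\K$; this is the usual folding of an equilateral triangle into a tetrahedron. Let $q:\C/\Gamma\to\K$ be the quotient map. Composing with a reflection if necessary, we take $q$ to reverse orientation. It has degree $-2$ and is a local isometry away from the four points of $\frac12\Gamma/\Gamma$, which go to the vertices.

Translation by a nonzero element of $\frac12\Gamma/\Gamma$ induces an isometry of $\K$ that swaps the vertices in two pairs. So we may label these elements $\tau_1,\tau_2,\tau_3$ in such a way that $\tau_j$ induces the half-turn $\rho_j$ about the $j$th coordinate axis. The map $F=\Psi\circ q$ then satisfies
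\begin{equation}\label{eq:sym}
\deg F=-2,\qquad F(-w)=F(w),\qquad F(w+\tau_j)=\rho_jF(w).
\end{equation}
Since $q$ reverses orientation, Lemma~\ref{lem:map} gives $\abs{F_x+F\times F_y}\le2$ almost everywhere.

To smooth $F$, convolve it with an even smooth probability density of small support, obtaining $F^\circ$, and set $\tilde F=F^\circ/\abs{F^\circ}$. This preserves \eqref{eq:sym}. The vector $\tilde F_x+\tilde F\times\tilde F_y$ is the tangential part of $(F^\circ_x+\tilde F\times F^\circ_y)/\abs{F^\circ}$. Since $F$ is Lipschitz, $F^\circ_x+\tilde F\times F^\circ_y$ differs from the convolution of $F_x+F\times F_y$ by a term that tends uniformly to $0$ as the support shrinks. Renaming $\tilde F$ as $F$, we may therefore assume that $F$ is smooth and
\begin{equation}\label{eq:smooth}
\abs{F_x+F\times F_y}\le2(1+\eta).
\end{equation}

\emph{Step 2: the operator.}
Let $J_1,J_2,J_3$ be the Pauli matrices,
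\[
J_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
J_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad
J_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Give the torus its uniform probability measure, and define
\[
\mathcal H=\{u\in L^2(\C/\Gamma;\C^2):u(w+\tau_3)=J_3u(w)\}.
\]
The characters of the torus are $e^{i\xi\cdot w}$, where the dot is the real inner product and $\xi$ runs over a triangular lattice of side $4\pi/(\sqrt3\cdot2\sqrt3\,x_0)=2\pi/(3x_0)$. Each character takes the value $1$ or $-1$ at $\tau_3$. Let $e_\xi$ be $(e^{i\xi\cdot w},0)$ in the first case and $(0,e^{i\xi\cdot w})$ in the second. These functions form an orthonormal basis of $\mathcal H$, and $(\partial_x+i\partial_y)e_\xi=i\xi\,e_\xi$. So, after rotating $\Gamma$, we may identify $N$ with $\partial_x+i\partial_y$ acting on $\mathcal H$.

\emph{Step 3: an almost invariant line bundle.}
Let $P(w)=\frac12\big(I+\sum_jF_j(w)J_j\big)$. This is a rank-one orthogonal projection, and \eqref{eq:sym} gives $P(w+\tau_j)=J_jP(w)J_j$. Let $\mathcal V$ be the space of smooth $u\in\mathcal H$ with $Pu=u$. The operator $PN$ maps $\mathcal V$ to itself. For $u\in\mathcal V$, differentiating $u=Pu$ gives
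\[
(I-P)Nu=(I-P)(P_x+iP_y)\,u .
\]
The matrix on the right has norm $\frac12\abs{F_x+F\times F_y}$. To check this at a point, conjugate by a constant element of $SU(2)$ so that $F=(0,0,1)$ there. The only entry of the matrix that can be nonzero is then $\frac12(\partial_x+i\partial_y)(F_1+iF_2)$, which has the stated modulus. By \eqref{eq:smooth},
\begin{equation}\label{eq:almost}
\norm{Nu-PNu}\le(1+\eta)\norm{u}\qquad\text{for all }u\in\mathcal V .
\end{equation}

\emph{Step 4: every complex number is an eigenvalue.}
The range of $P$ is spanned by $(1,\zeta)$, where $\zeta=(F_1+iF_2)/(1+F_3)\in\C\cup\{\infty\}$. This stereographic coordinate preserves the orientation of $S^2$. So the range of $P$ is the pullback under $F$ of the tautological line bundle. The tautological bundle has degree $-1$, so the pullback has degree $2$.

Identifying $(w,v)$ with $(w+\tau_3,J_3v)$ produces a line bundle $L$ on the torus $\C/(\Gamma+\Z\tau_3)$. It has degree $1$, since its pullback to the double cover has degree $2$. Its smooth sections are exactly the elements of $\mathcal V$. For every $z\in\C$, the operator $PN-z$ on $\mathcal V$ satisfies the product rule in Theorem~\ref{thm:rr}. It therefore has a nonzero kernel.

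Choose distinct $z_1,\dots,z_k$ of modulus at most $\eta$, with eigenvectors in $\mathcal V$. These span a $k$-dimensional subspace invariant under $PN$. Let $W$ be a Schur basis of this subspace, so that $PNW=WT_1$ with $T_1$ upper triangular. By \eqref{eq:almost}, $\norm{NW-WT_1}\le1+\eta$. Deleting the diagonal of $T_1$ gives a chain $(W,T)$ with residual at most $1+2\eta$.

\emph{Step 5: isotropy.}
Consider the bilinear form
\[
[u,v]=\int u(\tau_1-w)^TJ_3\,v(w)\,dw .
\]
We have $[e_\xi,e_{\xi'}]=0$ for $\xi\ne\xi'$, and $[e_\xi,e_\xi]=\pm1$. Multiply $e_\xi$ by $i$ whenever the sign is negative. This leaves $N$ unchanged, and in the new coordinates $[u,v]=u^Tv$.

Let $u,v\in\mathcal V$, and let $p$ span the range of $P(w)$. By \eqref{eq:sym}, $P(\tau_1-w)=J_1P(w)J_1$. So $u(\tau_1-w)$ is a multiple of $J_1p$, while $v(w)$ is a multiple of $p$. Since $(J_1p)^TJ_3p=0$, the integrand vanishes identically. Hence $W^TW=0$.
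\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

The upper bound is Lemma~\ref{lem:upper}. For the remaining claims it suffices to treat $1\le g<2\pi/(3x_0)$. Choose $\eta>0$ so that
\[
g'=\frac{2\pi}{3x_0(1+2\eta)}>g .
\]
After division by $1+2\eta$, Lemma~\ref{lem:lattice} gives a $g'$-spaced operator with isotropic chains of every length and residual at most $1$. By Lemma~\ref{lem:finite}, the conclusion of Theorem~\ref{thm:main}(2) holds for $g$ with $E$ symmetric. In particular $g$ is collapsing, and so $g_*\ge2\pi/(3x_0)$. \qed

\section{Technical lemmas}

Here we record one identity and three published theorems used above. The identity is standard, and it also underlies the bounds of \cite{Sun,XZ}.

\begin{lemma}\label{lem:corner}
Let $N$ be a diagonal operator, and let $P$ be the orthogonal projection onto a finite-dimensional subspace of its domain. Then $\norm{(I-P)NP}_F=\norm{(I-P)N^*P}_F$.
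\end{lemma}

\begin{proof}
We have $\norm{NP}_F^2=\norm{N^*P}_F^2$. Subtract $\norm{PNP}_F^2=\norm{PN^*P}_F^2$.
\end{proof}

\begin{theorem}[Oler \cite{Oler}]\label{thm:oler}
A compact convex subset of the plane with area $a$ and perimeter $p$ contains at most $2a/\sqrt3+p/2+1$ points at pairwise distance at least $1$.
\end{theorem}

\begin{theorem}[Parrott \cite{Parrott}]\label{thm:parrott}
For complex matrices $M_{11},M_{12},M_{21}$ of compatible sizes,
\[
\min_{M_{22}}\norm{\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}}
=\max\left\{\norm{\begin{pmatrix}M_{11}&M_{12}\end{pmatrix}},\ \norm{\begin{pmatrix}M_{11}\\M_{21}\end{pmatrix}}\right\}.
\]
\end{theorem}

\begin{theorem}[Riemann--Roch on a torus; see {\cite[Appendix C]{MS}}]\label{thm:rr}
Let $L$ be a smooth complex line bundle of degree $d\ge1$ over the quotient of $\C$ by a lattice. Let $Q$ be a complex-linear operator on its smooth sections such that
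\[
Q(\varphi u)=(\varphi_x+i\varphi_y)\,u+\varphi\,Qu
\]
for every smooth function $\varphi$ and smooth section $u$. Then the kernel of $Q$ has dimension at least $d$.
\end{theorem}

\section{Conclusion}

A dimension-free Weyl inequality for complex spectra holds above one critical spacing and fails by a factor of at least order $\sqrt n$ below it. Three questions remain. (1) What is the exact value of $g_*$, and is the triangular lattice extremal? Both of our bounds come from this lattice, but we have no reason to think that either is tight. (2) What happens at $g=g_*$, and how does the best constant $C(g)$ behave as $g$ decreases to $g_*$? The constant obtained from Lemma~\ref{lem:pseudo} is very large. (3) Do complex symmetric perturbations have the same threshold as general ones? Our results place the two thresholds in the same interval but do not show that they are equal.

\end{document}
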